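\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\es}[1]{\lVert #1\rVert}
\newcommand{\Bel}{\operatorname{Bel}}
\newcommand{\Cn}{\operatorname{Cn}}
\newcommand{\cc}[2]{[\,#1\mid #2\,]}
\newcommand{\cond}{$_{\mathrm{cond}}$}

\title{A Short Proof for the Representation of\\ Iterated Belief Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended representation theorem of Sauerwald, Kern-Isberner and Beierle
concerns AGM contraction on epistemic states over a finite propositional
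signature. It says that three groups of syntactic iteration postulates and one
group of conditions on plausibility orders define the same operators. The
original proof argues separately for each postulate and each direction, and it
imports one of the equivalences from Konieczny and Pino P\'erez. In this
article, we derive all the equivalences, including the imported one, from one
elementary proposition on the preservation of minimal worlds. One postulate,
(IC11), is printed in the source with its implication reversed. We show that
the theorem is false under that reading and prove it with the implication
corrected.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The theory of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM}
describes a single change of beliefs, and Katsuno and Mendelzon \cite{KM}
represent its revisions by plausibility orders on worlds. When changes are
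iterated, the order itself has to change. Darwiche and Pearl \cite{DP} gave
four postulates for iterated revision and matched them with four conditions
that relate the old order to the new one.

For contraction, the single-step representation is due to Caridroit, Konieczny
and Marquis \cite{CKM}. Chopra, Ghose, Meyer and Wong \cite{CGMW} proposed four
conditions on orders for the iterated case and characterised them by postulates
that mix contraction with revision. Konieczny and Pino P\'erez \cite{KP} gave
postulates that use contraction alone. Sauerwald, Kern-Isberner and Beierle
\cite{SKB} added two further groups, one of them phrased with Bochman's
contractionals \cite{Bochman}. Their main result \cite[Theorem~1]{SKB} states
that these last three groups all characterise the four conditions on orders.
Its proof consists of eight arguments, one for each of four postulates and each
direction, a translation into contractionals, and an appeal to the
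representation theorem for iterated contraction in \cite{KP}.\footnote{The
subject is taken further in \cite{SKB22,Thesis}. We did not have access to the
texts of these two works or of \cite{KP}. Our comparison of proofs is with
\cite{SKB}, and we take the postulates of \cite{KP} from there.}

In this article, we give a shorter proof. All twelve syntactic postulates turn
out to say the same kind of thing about the states before and after a
contraction: \emph{a world from $P$ that is minimal in a subset of $Q$ for one
state is minimal in that subset for the other state}. Only the sets $P$ and $Q$
and the roles of the two states vary. We translate this statement once, for
arbitrary $P\subseteq Q$ and two arbitrary states, and then read the theorem
off a table with four rows. The argument uses no earlier result on iterated
change, and we also include a proof of the single-step representation.

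The tools are classical. Recovering minimal worlds from a contraction is the
Levi identity \cite{Levi}, and recovering an order from its minima on
two-element sets is the method of \cite{KM,DP}, also used in \cite{SKB}. Booth
and Chandler \cite{BC,CB} pass in a similar way between inclusions of minimal
sets and comparisons of worlds when they study the aggregation of orders. The
closest precursors of our four conditions on minima are the postulates of
Chopra et al.\ \cite{CGMW}, as restated in \cite[Section~5]{BC}. With revision
defined by the Levi identity, two of their postulates are our first two
conditions, and our other two conditions are world-by-world forms of their
remaining two. What we add is the following:
\begin{itemize}
\item One proposition that covers every postulate in both directions, and so
  replaces both the eight arguments of \cite{SKB} and the appeal to \cite{KP}.
\item A correction to the postulate (IC11) as printed in \cite{SKB}, with a
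  counterexample showing that the theorem needs it. We make no other change to
  the theorem or its hypotheses.
\item With that correction, the equivalence of the three syntactic groups
  postulate by postulate, for every AGM contraction operator over a finite
  signature.
\end{itemize}

Section~\ref{sec:background} fixes the notation and lists the postulates.
Section~\ref{sec:minimal} proves the proposition on minimal worlds.
Section~\ref{sec:postulates} discusses (IC11) and proves the theorem, and
Section~\ref{sec:conclusion} concludes.

\section{Formal Background}
\label{sec:background}

The setting is that of \cite{SKB}.

\subsection{Propositional Logic}

We work in a propositional language $\mathcal L$ over a finite non-empty
signature, with set of worlds $\Omega$ and consequence operator $\Cn$. The
models of a formula or set of formulas $X$ form the set $\md{X}$. Every subset
of $\Omega$ is the set of models of a formula. Whenever formulas $\beta$ and
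$\gamma$ are under discussion, we write
\[
  B=\md{\neg\beta}\qquad\text{and}\qquad G=\md{\neg\gamma}
\]
for their sets of counter-models.

For a total preorder $\leq$ on $\Omega$, let
$\min(X,\leq)=\{x\in X\mid x\leq y\text{ for all }y\in X\}$. This set is
non-empty if $X$ is. We write $x<y$ for $y\not\leq x$. Two sets \emph{meet} if
their intersection is non-empty. By considering singletons, one sees that for
all $P,X,Y\subseteq\Omega$,
\begin{equation}\label{eq:test}
  P\cap X\subseteq Y
  \quad\Longleftrightarrow\quad
  \text{every subset of $P$ that meets $X$ also meets $Y$.}
\end{equation}

\subsection{Epistemic States and Belief Changes}

Let $\mathcal E$ be a set of epistemic states. Each $\Psi\in\mathcal E$ has a
deductively closed belief set $\Bel(\Psi)$, whose set of models is $\es{\Psi}$.
We write $\Psi\models\gamma$ for $\gamma\in\Bel(\Psi)$. Thus
$\Psi\not\models\gamma$ holds exactly when $G$ meets $\es{\Psi}$. A map
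$\div\colon\mathcal E\times\mathcal L\to\mathcal E$ is an \emph{AGM contraction
operator for epistemic states} if it satisfies the following postulates
\cite{CGMW}. Here and below, postulates are quantified universally.
\begin{enumerate}[({C}1)]
\item $\Bel(\Psi\div\alpha)\subseteq\Bel(\Psi)$.
\item If $\alpha\notin\Bel(\Psi)$, then
  $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$.
\item If $\alpha\not\equiv\top$, then $\alpha\notin\Bel(\Psi\div\alpha)$.
\item $\Bel(\Psi)\subseteq\Cn(\Bel(\Psi\div\alpha)\cup\{\alpha\})$.
\item If $\alpha\equiv\beta$, then $\Bel(\Psi\div\alpha)=\Bel(\Psi\div\beta)$.
\item $\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div\beta)\subseteq
  \Bel(\Psi\div(\alpha\land\beta))$.
\item If $\beta\notin\Bel(\Psi\div(\alpha\land\beta))$, then
  $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$.
\end{enumerate}

\begin{definition}[Faithful Assignment \cite{KM}]
An assignment $\Psi\mapsto{\leq_\Psi}$ of total preorders on $\Omega$ is
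\emph{faithful} if every $x\in\es{\Psi}$ satisfies $x\leq_\Psi y$ for all $y$,
and $x<_\Psi y$ for all $y\notin\es{\Psi}$.
\end{definition}

We abbreviate $\min(X,\leq_\Psi)$ to $m_\Psi(X)$. A faithful assignment
\emph{represents} $\div$ if, for all $\Psi$ and $\beta$,
\begin{equation}\label{eq:rep}
  \es{\Psi\div\beta}=\es{\Psi}\cup m_\Psi(B).
\end{equation}
The next proposition is known, and \cite{SKB} takes it as background. For
completeness we give the standard argument by choice functions, which goes back
to Arrow \cite{Arrow}.

\begin{proposition}[\cite{CKM,KP}]\label{prop:agm}
Every AGM contraction operator for epistemic states is represented by a
faithful assignment.
\end{proposition}

\begin{proof}
Fix $\Psi$. By (C5) we may define $S(B)=\es{\Psi\div\beta}$ and
$c(B)=S(B)\cap B$. Then $S(B)=\es{\Psi}\cup c(B)$ by (C1) and (C4), and
$c(B)\neq\emptyset$ for $B\neq\emptyset$ by (C3). If $D\subseteq B$ meets
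$c(B)$, then
\[
  c(D)=c(B)\cap D.
\]
Indeed, (C7) gives $S(D)\subseteq S(B)$, and hence ``$\subseteq$''. For
``$\supseteq$'', (C6) gives $S(B)\subseteq S(D)\cup S(B\setminus D)$, and we
have $S(B\setminus D)\cap D\subseteq\es{\Psi}\subseteq S(D)$.

Let $x\leq_\Psi y$ mean $x\in c(\{x,y\})$. This relation is total and
reflexive. For $x\in c(B)$ and $y\in B$, the displayed equation with
$D=\{x,y\}$ shows that $x\leq_\Psi y$, and that $y\leq_\Psi x$ only if
$y\in c(B)$. Hence $c(B)=\min(B,\leq_\Psi)$. If $x\leq_\Psi y\leq_\Psi z$, the
same observation shows that the non-empty set $c(\{x,y,z\})$ contains $x$, so
$x\leq_\Psi z$. Finally, for $x\in\es{\Psi}$, (C1) and (C2) give
$c(\{x,y\})=\es{\Psi}\cap\{x,y\}$, which is faithfulness.
\end{proof}

\subsection{Iterated Contraction}
\label{sec:list}

The theorem compares four groups of postulates. The first consists of the
conditions on orders from \cite{CGMW}:
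\begin{description}
\item[\normalfont(CR8)] If $x,y\in\md{\alpha}$, then
  $x\leq_\Psi y\Leftrightarrow x\leq_{\Psi\div\alpha}y$.
\item[\normalfont(CR9)] If $x,y\in\md{\neg\alpha}$, then
  $x\leq_\Psi y\Leftrightarrow x\leq_{\Psi\div\alpha}y$.
\item[\normalfont(CR10)] If $x\in\md{\neg\alpha}$ and $y\in\md{\alpha}$, then
  $x<_\Psi y\Rightarrow x<_{\Psi\div\alpha}y$.
\item[\normalfont(CR11)] If $x\in\md{\neg\alpha}$ and $y\in\md{\alpha}$, then
  $x\leq_\Psi y\Rightarrow x\leq_{\Psi\div\alpha}y$.
\end{description}

The next two groups are from \cite{SKB}. Sets of formulas $X$ and $Y$ are
\emph{$\alpha$-equivalent}, in symbols $X=_\alpha Y$, if
$\md{X}\cap\md{\alpha}=\md{Y}\cap\md{\alpha}$.
\begin{description}
\item[\normalfont(C8)] If $\neg\alpha\models\beta$, then
  $\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$.
\item[\normalfont(C9)] If $\alpha\models\beta$, then
  $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$.
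\item[\normalfont(C10)] If $\neg\alpha\models\gamma$, then
  $\Psi\div\beta\models\gamma\Rightarrow\Psi\div\alpha\div\beta\models\gamma$.
\item[\normalfont(C11)] If $\alpha\models\gamma$, then
  $\Psi\div\alpha\div\beta\models\gamma\Rightarrow\Psi\div\beta\models\gamma$.
\end{description}
A state $\Psi$ accepts the \emph{contractional} $\cc{\gamma}{\beta}$, in
symbols $\Psi\models\cc{\gamma}{\beta}$, if $\Psi\div\beta\models\gamma$.
\begin{description}
\item[\normalfont(C8\cond)] If $\neg\alpha\models\beta$, then
  $\Psi\div\alpha\models\cc{\gamma\lor\neg\alpha}{\beta}\Leftrightarrow
   \Psi\models\cc{\gamma\lor\neg\alpha}{\beta}$.
\item[\normalfont(C9\cond)] If $\alpha\models\beta$, then
  $\Psi\div\alpha\models\cc{\gamma\lor\beta}{\beta}\Leftrightarrow
   \Psi\models\cc{\gamma\lor\beta}{\beta}$.
\item[\normalfont(C10\cond)] If $\neg\alpha\models\gamma$, then
  $\Psi\models\cc{\gamma}{\beta}\Rightarrow
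   \Psi\div\alpha\models\cc{\gamma}{\beta}$.
\item[\normalfont(C11\cond)] If $\alpha\models\gamma$, then
  $\Psi\div\alpha\models\cc{\gamma}{\beta}\Rightarrow
   \Psi\models\cc{\gamma}{\beta}$.
\end{description}

The last group is due to Konieczny and Pino P\'erez \cite{KP}. Let
$I_\Psi(\beta,\gamma)$ stand for the inclusion
\[
  \Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\beta\lor\gamma)).
\]
We rename the letters $\gamma,\alpha,\beta$ of \cite{SKB} to
$\alpha,\beta,\gamma$ and contrapose two premises, so that all three syntactic
groups have the same premises.
\begin{description}
\item[\normalfont(IC8)] If $\neg\alpha\models\beta$, then
  $I_\Psi(\beta,\gamma)\Leftrightarrow I_{\Psi\div\alpha}(\beta,\gamma)$.
\item[\normalfont(IC9)] If $\alpha\models\beta$, then
  $I_\Psi(\beta,\gamma)\Leftrightarrow I_{\Psi\div\alpha}(\beta,\gamma)$.
\item[\normalfont(IC10)] If $\neg\alpha\models\gamma$, then
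  $I_{\Psi\div\alpha}(\beta,\gamma)\Rightarrow I_\Psi(\beta,\gamma)$.
\item[\normalfont(IC11)] If $\alpha\models\gamma$, then
  $I_\Psi(\beta,\gamma)\Rightarrow I_{\Psi\div\alpha}(\beta,\gamma)$.
\end{description}
This is the corrected form of (IC11). In \cite{SKB} its implication points the
other way; see Section~\ref{sec:direction}.

\section{Minimal Worlds and Belief Change}
\label{sec:minimal}

In this section, $\div$ is an AGM contraction operator for epistemic states,
and we fix any faithful assignment that represents it.

\subsection{Minimal Worlds of One State}

We first record two elementary consequences of \eqref{eq:rep}. Part~(a) is the
semantic form of the Levi identity and of recovery.

\begin{proposition}\label{prop:one}
For every state $\Theta$ and all formulas $\beta,\gamma$:
\begin{enumerate}[(a)]
\item $\es{\Theta\div\beta}\cap B=m_\Theta(B)$ and
  $\es{\Theta\div\beta}\setminus B=\es{\Theta}\setminus B$.
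\item $I_\Theta(\beta,\gamma)$ holds if and only if $B\cap G=\emptyset$ or $G$
  meets $m_\Theta(B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Faithfulness gives $\es{\Theta}\cap B\subseteq m_\Theta(B)\subseteq B$. Now
apply \eqref{eq:rep}.

(b) By \eqref{eq:rep}, $I_\Theta(\beta,\gamma)$ says
$m_\Theta(B\cap G)\subseteq\es{\Theta\div\beta}$, which by (a) means
$m_\Theta(B\cap G)\subseteq m_\Theta(B)$. This is trivial if
$B\cap G=\emptyset$. Otherwise its left side is a non-empty subset of $G$, so
it implies that $G$ meets $m_\Theta(B)$. Conversely, if
$x\in G\cap m_\Theta(B)$, then each $y\in m_\Theta(B\cap G)$ satisfies
$y\leq_\Theta x$ and therefore lies in $m_\Theta(B)$.
\end{proof}

\subsection{Preservation of Minimal Worlds}

The following proposition is the core of the proof. Its two states need not be
related by a contraction.

\begin{proposition}[Preservation]\label{prop:two}
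Let $\Theta,\Phi$ be epistemic states and let $P\subseteq Q\subseteq\Omega$.
The following conditions are equivalent:
\begin{description}
\item[\normalfont(Min)] $P\cap m_\Theta(B)\subseteq m_\Phi(B)$ for all
  $B\subseteq Q$.
\item[\normalfont(Ord)] $x\leq_\Theta y\Rightarrow x\leq_\Phi y$ for all
  $x\in P$ and $y\in Q$.
\item[\normalfont(Inc)] $I_\Theta(\beta,\gamma)\Rightarrow I_\Phi(\beta,\gamma)$
  for all $\beta,\gamma$ with $B\subseteq Q$ and $G\subseteq P$.
\end{description}
If $P\cap\es{\Theta}\subseteq\es{\Phi}$, they are also equivalent to:
\begin{description}
\item[\normalfont(Mod)]
  $P\cap\es{\Theta\div\beta}\subseteq\es{\Phi\div\beta}$ for all $\beta$ with
  $B\subseteq Q$.
\end{description}
\end{proposition}

\begin{proof}
(Min)${}\Leftrightarrow{}$(Ord). From left to right, take $B=\{x,y\}$.
Conversely, if $x\in P\cap m_\Theta(B)$ with $B\subseteq Q$, then
$x\leq_\Theta y$, and hence $x\leq_\Phi y$, for every $y\in B$.

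(Min)${}\Leftrightarrow{}$(Inc). By \eqref{eq:test}, (Min) says that for all
$B\subseteq Q$ and $G\subseteq P$, if $G$ meets $m_\Theta(B)$, then $G$ meets
$m_\Phi(B)$. By Proposition~\ref{prop:one}(b), this is the implication in (Inc)
when $B\cap G\neq\emptyset$, and both implications are true when
$B\cap G=\emptyset$.

(Min)${}\Leftrightarrow{}$(Mod). Apply Proposition~\ref{prop:one}(a) to both
states. Inside $B$, the inclusion in (Mod) is the inclusion in (Min). Outside
$B$, it follows from $P\cap\es{\Theta}\subseteq\es{\Phi}$.
\end{proof}

\section{Postulates for Iterated Contraction}
\label{sec:postulates}

We explain the correction first and then prove the theorem. The proof does not
depend on Section~\ref{sec:direction}.

\subsection{The Direction of (IC11)}
\label{sec:direction}

In our notation, the postulate printed as (IC11) in \cite{SKB} is:
\begin{description}
\item[\normalfont(IC11$'$)] If $\alpha\models\gamma$, then
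  $I_{\Psi\div\alpha}(\beta,\gamma)\Rightarrow I_\Psi(\beta,\gamma)$.
\end{description}
It cannot hold once a consistent state has a belief to give up.

\begin{proposition}\label{prop:misprint}
If some state $\Psi$ has a consistent belief set that contains a non-tautology
$\alpha$, then every AGM contraction operator for epistemic states violates
\textup{(IC11$'$)}.
\end{proposition}

\begin{proof}
Take $\beta=\bot$ and $\gamma=\alpha$. By (C1) and (C2), contracting a formula
that is not believed leaves the belief set unchanged. By (C3), the state
$\Psi\div\alpha$ believes neither $\bot$ nor $\bot\lor\alpha$, so
$I_{\Psi\div\alpha}(\bot,\alpha)$ holds. But $\alpha$ belongs to
$\Bel(\Psi\div\bot)=\Bel(\Psi)$ and, by (C3) and (C5), not to
$\Bel(\Psi\div(\bot\lor\alpha))$. So $I_\Psi(\bot,\alpha)$ fails.
\end{proof}

\begin{example}
Take one variable $a$ and two states with $\Bel(\Psi)=\Cn(a)$ and
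$\Bel(\Phi)=\Cn(\top)$. Let $\Psi\div\alpha=\Phi$ if $\alpha\equiv a$, and let
every other contraction leave the state unchanged. Postulates (C1) to (C5) are
immediate. (C6) holds because $\alpha\land\beta\equiv a$ forces
$\alpha\equiv a$ or $\beta\equiv a$. (C7) could fail only at $\Psi$ with
$\beta\equiv a\not\equiv\alpha\land\beta$, and there its premise is false.

The operator is represented by $a<_\Psi\overline a$ together with the order
$\leq_\Phi$ in which the two worlds are tied. For the only change of state,
(CR8) and (CR9) are trivial, and (CR10) and (CR11) are vacuous. So (CR8) to
(CR11) hold, while (IC11$'$) fails by Proposition~\ref{prop:misprint}. Hence
\cite[Theorem~1]{SKB} is false if it is read with (IC11$'$).
\end{example}

\subsection{Extended Representation Theorem}

It remains to choose the parameters in Proposition~\ref{prop:two}.
Table~\ref{tab:rows} lists the four choices.

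\begin{table}[ht]
\centering
\begin{tabular}{ccccl}
\toprule
$i$ & $P$ & $Q$ & $(\Theta,\Phi)$ &
  Premise of (C$i$), (C$i$\cond), (IC$i$)\\
\midrule
8 & $\md{\alpha}$ & $\md{\alpha}$ &
  $(\Psi,\Psi')$ and $(\Psi',\Psi)$ &
  $\neg\alpha\models\beta$, that is, $B\subseteq Q$\\
9 & $\md{\neg\alpha}$ & $\md{\neg\alpha}$ &
  $(\Psi,\Psi')$ and $(\Psi',\Psi)$ &
  $\alpha\models\beta$, that is, $B\subseteq Q$\\
10 & $\md{\alpha}$ & $\Omega$ & $(\Psi',\Psi)$ &
  $\neg\alpha\models\gamma$, that is, $G\subseteq P$\\
11 & $\md{\neg\alpha}$ & $\Omega$ & $(\Psi,\Psi')$ &
  $\alpha\models\gamma$, that is, $G\subseteq P$\\
\bottomrule
\end{tabular}
\caption{The postulates as instances of Proposition~\ref{prop:two}, where
$\Psi'=\Psi\div\alpha$.}
\label{tab:rows}
\end{table}

\begin{theorem}[{\cite[Theorem~1]{SKB}}, with (IC11) corrected]
\label{thm:main}
For an AGM contraction operator $\div$ for epistemic states, the following are
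equivalent:
\begin{enumerate}[(a)]
\item $\div$ satisfies \textup{(C8)} to \textup{(C11)}.
\item $\div$ satisfies \textup{(C8\cond)} to \textup{(C11\cond)}.
\item $\div$ satisfies \textup{(IC8)} to \textup{(IC11)}, as stated in
  Section~\ref{sec:list}.
\item Some faithful assignment represents $\div$ and satisfies \textup{(CR8)}
  to \textup{(CR11)}.
\end{enumerate}
Moreover, for each $i\in\{8,9,10,11\}$, the postulates \textup{(C$i$)},
\textup{(C$i$\cond)} and \textup{(IC$i$)} are equivalent to one another.
\end{theorem}

\begin{proof}
Fix any faithful assignment that represents $\div$, a state $\Psi$ and a
formula $\alpha$, and put $\Psi'=\Psi\div\alpha$. Write (Min$_i$), (Ord$_i$),
(Inc$_i$) and (Mod$_i$) for the conditions of Proposition~\ref{prop:two} with
the parameters in row $i$ of Table~\ref{tab:rows}. In rows 8 and 9 they are
required for both pairs $(\Theta,\Phi)$. The conditions (Min$_i$), (Ord$_i$)
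and (Inc$_i$) are equivalent in every row. By \eqref{eq:rep} we have
$\es{\Psi}\subseteq\es{\Psi'}$ and
$\md{\alpha}\cap\es{\Psi'}\subseteq\es{\Psi}$, so in rows 8, 10 and 11 they are
also equivalent to (Mod$_i$). We now identify the postulates at this $\Psi$ and
$\alpha$, with their other variables quantified universally.

\emph{Group (a).} (C8) is (Mod$_8$) by the definition of $=_\alpha$, and (C9)
is (Min$_9$) by Proposition~\ref{prop:one}(a). For $i=10,11$, the
contrapositive of (C$i$) says that every $G\subseteq P$ that meets
$\es{\Theta\div\beta}$ also meets $\es{\Phi\div\beta}$. By \eqref{eq:test},
this is (Mod$_i$).

\emph{Group (b).} As $\gamma$ varies, the sets of counter-models of
$\gamma\lor\neg\alpha$ and of $\gamma\lor\beta$ run through all subsets of
$\md{\alpha}$ and of $B$, respectively. So \eqref{eq:test}, applied in both
directions, turns (C8\cond) into (C8) and (C9\cond) into (C9). The postulates
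(C10\cond) and (C11\cond) are (C10) and (C11) by the definition of acceptance.

\emph{Group (c).} For $i=10,11$, (IC$i$) is (Inc$_i$) as it stands. For
$i=8,9$, the two differ only by the restriction $G\subseteq P$ in (Inc$_i$).
This restriction loses nothing: replacing $\gamma$ by $\beta\lor\gamma$ leaves
$I_\Psi(\beta,\gamma)$ and $I_{\Psi'}(\beta,\gamma)$ unchanged by (C5), and it
replaces $G$ by $B\cap G\subseteq Q=P$.

\emph{Group (d).} (CR8) and (CR9) are (Ord$_8$) and (Ord$_9$). The instances of
(Ord$_{10}$) and (Ord$_{11}$) with $y\in P$ are contained in these two. The
instances with $y\notin P$ are the contrapositive of (CR10), and (CR11),
respectively.

Thus each of (C$i$), (C$i$\cond) and (IC$i$) is equivalent to (Min$_i$), and
(CR8) to (CR11) together are equivalent to (Min$_8$) to (Min$_{11}$) together.
This holds for all $\Psi$ and $\alpha$ and for every faithful assignment that
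represents $\div$. Such an assignment exists by Proposition~\ref{prop:agm}, so
the theorem follows.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We proved the extended representation theorem of Sauerwald, Kern-Isberner and
Beierle, with (IC11) corrected, by reducing all its postulates to one statement
about minimal worlds. Two things keep the proof short. First, the models of a
contracted state are examined inside and outside $B$ separately, so a double
contraction never has to be expanded. Second, the conditions in rows 10 and 11
compare a world with all other worlds, so (C10) and (C11) can be treated
without help from (C8) and (C9).

Proposition~\ref{prop:two} applies to any two states and any $P\subseteq Q$, so
it also yields syntactic counterparts of other conditions of the form (Ord).
Conditions that turn a weak comparison of worlds into a strict one do not have
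this form, and we leave a similar treatment of them for future work.

\end{document}
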